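# Lower Bounds for Distributed Asynchronous Relaxation Methods for Linear Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-relaxation method for the minimum cost flow problem is polynomial when it is scaled and run sequentially, and it terminates when it is run in a totally asynchronous (chaotic) fashion. We study how far these two properties can be combined. Call a method *nonwaiting* if, while some arcs deliver no messages, it takes no new flow from those arcs and still disposes of all surplus, without new deficit nodes and subject to ε-complementary slackness on the other arcs. We show that, for integer costs and ε ≤ 1, every nonwaiting method started from zero flow can be forced to make $2^{\Omega(N)}$ flow changes on a network with N nodes. This holds however prices are chosen, and even if every processor knows the whole problem.

Cost scaling, with a global synchronization between subproblems, does not make the chaotic algorithm of Bertsekas and Eckstein polynomial. Its worst case is $\Theta(N\Gamma\log(NC))$ operations, where Γ is the total width of the flow ranges and C is the largest absolute arc cost. If every cost is moved by half the tolerance and the tolerance is halved, the worst case under arbitrary delays becomes $\Theta(N^2A\log(NC))$, where A is the number of arcs.

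**Key Words:** Network flows; relaxation; asynchronous algorithms; lower bounds; cost scaling.

## 1. Introduction

Let a directed graph have N nodes and A arcs, with at most one arc in each direction between two nodes. We are concerned with the problem

$$\text{minimize } \sum_{(i,j)} a_{ij}f_{ij} \qquad \text{(MCF)}$$

subject to

$$\sum_{(j,i)} f_{ji}-\sum_{(i,j)} f_{ij}=s_i \ \text{ for every node } i,\qquad b_{ij}\le f_{ij}\le c_{ij}\ \text{ for every arc }(i,j).$$

The data are integers, $b_{ij}<c_{ij}$, and the problem is assumed feasible. We write

$$C=\max|a_{ij}|,\qquad \Gamma=\sum_{(i,j)}(c_{ij}-b_{ij}).$$

Bertsekas and Eckstein [3] obtained two kinds of results for the ε-relaxation method of [2]; see also [4], [5]. When the nodes are taken up in a suitable order, the method needs $O(N^2(\beta/\varepsilon+N))$ time, where β measures the suboptimality of the starting prices. Cost scaling turns this into $O(N^3\log(NC))$. When the nodes are processors that iterate whenever they like, on arbitrarily old information, the method still terminates. No bound on the work is given in that setting. We ask how much of the first result survives in the setting of the second.

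Our first result is a lower bound for a whole class of methods. The attraction of chaotic computation, compared with the use of a synchronizer [1], is that a slow link does not stop the rest of the network. We express this by two conditions, which define the *nonwaiting* methods. They place no restriction on price updates, messages, memory or knowledge of the problem. For ε ≤ 1, every nonwaiting method started from zero flow needs exponentially many flow changes in the worst case. Larger price steps, multiple node price changes and the detection of price wars therefore cannot make the unscaled chaotic algorithm polynomial, so long as it remains nonwaiting.

The scaled algorithm does wait, once at the end of each subproblem. Our second result is that this is not enough. Its worst case is $\Theta(N\Gamma\log(NC))$ operations, which is exponential in the number of bits of the capacities. The cause is the rule that settles disagreements on balanced arcs.

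Our third result is that a small shift of the costs removes this defect. The scaled shifted algorithm has a worst case of $\Theta(N^2A\log(NC))$ operations, and needs no acknowledgments within a subproblem. For ε = 1 and $N\le\beta\le2^{N/8}$, its unscaled version makes $O(NA\beta)$ flow changes. This is optimal among nonwaiting methods that keep ε-complementary slackness on all arcs. For such methods, the factor $N^2$ in the sequential bound must be replaced by NA.

The network used for the first result descends from that of Zadeh [16]. Its recursive form appears in [9], and a version with a dense bipartite core appears in [6]. Those papers follow particular sequential algorithms. Here a schedule of delays forces the same behavior on every method in the class. Exponential examples are also known for the asynchronous Bellman-Ford algorithm [5], and Cheriyan and Maheshwari [8] gave an $\Omega(N^2A)$ example for one node selection rule in the max-flow case. Repeated circulation of flow around a cycle was observed in [3], where it results from a bad start. In our examples the start is the recommended one, and the circulation results from delay.

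On the side of upper bounds, Goldberg and Tarjan proved $O(N^2A\log(NC))$ for sequential cost scaling in arbitrary order [12]. For max-flow, $O(N^2A)$ bounds are known for an asynchronous algorithm with acknowledgments [11], and for shared memory with atomic updates [14]. The latter approach is carried over to assignment in [15]. Our shift amounts to a one-sided relaxation of complementary slackness, a device familiar from Gabow and Tarjan [10]. Much faster centralized algorithms are now available [7], [13], but they do not address the chaotic model. We know of no earlier lower bound for the class of nonwaiting methods, and no earlier determination of the worst case of the chaotic algorithm.

All our bounds count operations rather than elapsed time.

## 2. The Chaotic Algorithm and Its Shifted Version

An arc (i, j) has two *directions*. The *forward* direction goes from i to j and has cost $a_{ij}$. The *backward* direction goes from j to i and has cost $-a_{ij}$. Given node prices p, the *tension* of a direction e from i to j with cost $a_e$ is

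$$p_i-p_j-a_e .$$

The tension of an arc is that of its forward direction. An arc of zero tension is *balanced*.

The start node and the end node of (i, j) keep flow estimates $f_{ij}(i)$ and $f_{ij}(j)$ in $[b_{ij},c_{ij}]$. The *gap* of the arc is $f_{ij}(i)-f_{ij}(j)$. The *surplus* of a node is computed from its own estimates:

$$g_i=\sum_{(j,i)}f_{ji}(i)-\sum_{(i,j)}f_{ij}(i)-s_i .$$

The *room* of the forward direction is $c_{ij}-f_{ij}(i)$, and that of the backward direction is $f_{ij}(j)-b_{ij}$. A direction with positive room is *open*. We use the same terms for a single flow vector, regarded as a pair of equal estimates on each arc. Then *ε-complementary slackness* (ε-CS) says that every open direction has tension at most ε. A feasible flow that satisfies ε-CS with ε < 1/N is optimal ([3], Proposition 1).

In the *chaotic algorithm* ([3], Section 6), node i keeps its price $p_i$ and a stored price $p_j(i)$ for each neighbor j. The *computed tension* of a direction e from i to j is $p_i-p_j(i)-a_e$. The following events may occur in any order.

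**Push.** A node i with $g_i>0$ chooses an open direction from i with computed tension ε. It sends along it the smaller of $g_i$ and the room, changing only its own estimate.

**Price rise.** A node i with $g_i>0$ and no such direction sets $p_i$ to the minimum of $p_j(i)+a_e+\varepsilon$ over the open directions e from i.

**Reception.** Node j receives the price π and the flow estimates that a neighbor i held at some earlier time. If $\pi<p_i(j)$, the message is ignored. Otherwise $p_i(j)$ becomes π. For each direction e from i to j, node j then adopts the received estimate of the arc if this increases $g_j$ and

$$\pi-p_j-a_e\ge0\ \ (e\text{ forward}),\qquad \pi-p_j-a_e>0\ \ (e\text{ backward}). \tag{1}$$

We call such an adoption an *acceptance along e*.

A complete *up iteration* consists of pushes and price rises at one node until its surplus is zero. Our upper bounds allow incomplete iterations, while our examples for this algorithm use only complete ones. An *operation* is a push, a price rise or an acceptance.

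An execution is *fair* if every node attempts to iterate infinitely often, every node hears from each neighbor infinitely often, and the sending times of the received messages tend to infinity. These are Assumptions 1 and 2 of [3]. Under them the algorithm terminates, with zero gaps and zero surpluses ([3], Proposition 5).

We always use an *exact start*. This means that all estimates and stored prices agree with one pair $(f^0,p^0)$ satisfying 0-CS, that $f^0$ is integer, and that the costs and $p^0$ are multiples of ε. The following invariants are established in [3], Section 6. They hold after every event and do not depend on fairness.

**(F1)** Prices and stored prices never decrease, and $p_j(i)\le p_j$.

**(F2)** Every open direction has computed tension at most ε.

**(F3)** Every gap is nonnegative.

**(F4)** A surplus that is nonnegative remains so. In particular, a node with negative surplus still has its starting price.

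Following [3], let β(p) be the minimum, over feasible flows f, of the largest total tension of a simple path whose directions are open for f. The empty path is allowed. If a feasible flow satisfies γ-CS with p, then

$$\beta(p)\le(N-1)\gamma. \tag{2}$$

### The Scaled Version

The scaled algorithm solves $M=\lfloor\log_2((N+1)C)\rfloor+1$ subproblems with ε = 1. The costs $a_{ij}(m)$ of subproblem m are obtained by rounding $(N+1)a_{ij}/2^{M-m}$ toward zero. The first subproblem has starting prices that are O(1).

When a subproblem has terminated everywhere, its remaining messages are dropped and all prices are doubled. Under the new costs, arcs of positive tension are set to their upper bounds and arcs of negative tension to their lower bounds. Balanced arcs keep their flows.

The final flow of each subproblem satisfies 3-CS with the starting prices of the next. By (2), every subproblem has $\beta(p^0)=O(N)$.

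**Example.** Take arcs (1,2), (2,3), (3,1) with cost 0 and range [0,U], and an arc (1,4) with cost 1 and range [0,1]. One unit must go from node 1 to node 4. These are also the costs of the first subproblem. Start with zero flows and prices, and delay the messages that travel against the orientation of the triangle.

Nodes 1, 2, 3 in turn raise their prices to 1 and pass the unit on. Node 1 accepts it from node 3, since (1) holds with equality. Each of the three nodes still stores the price 0 for its successor. The unit therefore goes around U times, at a cost of 3U up iterations. No node ever has a choice of direction.

### The Shifted Version

The example depends on an acceptance along a balanced arc. The *shifted algorithm* has no balanced arcs. It is the chaotic algorithm with tolerance η = ε/2, applied to the costs

$$\tilde a_{ij}=a_{ij}+\eta\ \text{ if }a_{ij}\ge0,\qquad \tilde a_{ij}=a_{ij}-\eta\ \text{ if }a_{ij}<0 .$$

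The costs $a_{ij}$ and the starting prices are still multiples of ε, and the starting flow satisfies 0-CS for the shifted costs. Price rises keep the prices multiples of ε. Hence *all tensions for the shifted costs are odd multiples of η*, whether they are formed from current or from old prices.

Since η-CS for the shifted costs implies ε-CS for the original costs, the shifted algorithm can be used on each of the M subproblems, with flows reset according to the shifted tensions. The final flow is again optimal.

## 3. Complexity Analysis

Consider any distributed method that keeps two estimates in $[b_{ij},c_{ij}]$ for each arc, both initially equal to a given starting flow. A *flow change* is a change of one estimate, by any amount. The processors may know the entire problem, compute without limit, and send arbitrary messages.

An arc is *held* during a period if no message is delivered between its two nodes, and is *free* otherwise. A state is *settled* if:

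(i) every free arc has zero gap;

(ii) every node whose starting surplus was nonnegative has zero surplus;

(iii) there are prices for which every open direction of a free arc has tension at most ε.

The method is *nonwaiting*, with tolerance ε, if it has the following two properties.

**(N1)** While an arc is held, neither of its nodes changes its estimate of that arc so as to increase its own surplus.

**(N2)** If a fixed set of arcs is held from some time on, and the execution is otherwise fair, the method reaches a settled state.

It is *strongly nonwaiting* if (N2) holds with (iii) applied to the held arcs as well.

Property (N1) says that a node cannot use flow that it has not received. Property (N2) says that the working part of the network finishes its job. The prices in (iii) need not be computed, and the states between settled states are restricted only by (N1).

**Proposition 1:** Let k, d, L be positive integers. There is a feasible problem with $2k+2d+L+2$ nodes, $4k+d^2+2d+L$ arcs, zero lower bounds, capacities at most $2^kd^2$, integer costs in $[0,2^{k+3}]$, and $\beta(0)\le2^{k+5}$, for which the following holds. Every nonwaiting method with ε ≤ 1, started from zero flow, has a fair execution with at least $2^kd^2$ flow changes. If the method is strongly nonwaiting, it has one with at least $2^kd^2L$ flow changes.

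With d = L = 1, this gives $2^{(N-5)/2}$ flow changes on a problem described by $O(N^2)$ bits.

**Proposition 2:** Assume an exact start, and let $K=\beta(p^0)/\varepsilon+N$.

(a) Every execution of the chaotic algorithm has $O(\Gamma K)$ operations.

(b) Every execution of the shifted algorithm has $O(NAK)$ operations.

(c) Both algorithms are strongly nonwaiting with tolerance ε.

The two propositions give matching bounds.

**Corollary:** Let ε = 1, let N be sufficiently large, and let $N\le A\le N^2$ and $N\le B\le2^{N/8}$. Consider problems with at most N nodes, at most A arcs, nonnegative costs, zero lower bounds and β(0) ≤ B, started from zero flows and prices. Every strongly nonwaiting method makes Ω(NAB) flow changes in the worst case, and the shifted algorithm makes O(NAB).

**Proof:** Use Proposition 1 with $k=\lfloor\log_2B\rfloor-5$, $d=\lfloor\sqrt A/8\rfloor$ and $L=\lfloor N/8\rfloor$, together with Proposition 2(b). **Q.E.D.**

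In the next proposition, N, A, C and Γ are upper bounds on the corresponding quantities of the problem. The worst case is taken over problems, permitted starts and fair executions, including the choice of direction in a push.

**Proposition 3:** Let N be sufficiently large and C ≥ 1.

(a) For Γ ≥ N, the worst case number of operations of the scaled chaotic algorithm is $\Theta(N\Gamma\log(NC))$. The lower bound holds on networks with O(N) arcs.

(b) For $N\le A\le N^2$, the worst case number of operations of the scaled shifted algorithm is $\Theta(N^2A\log(NC))$.

Both lower bounds count complete up iterations, in executions where no message is lost or reordered.

The logarithmic factor in Proposition 3 is shown to be necessary for these two algorithms only. The results for arbitrary nonwaiting methods concern a fixed tolerance.

## 4. Proof of Proposition 1

### The Network

For i ≥ 0 let

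$$q_i=2^id^2,\qquad h_i=2^{i+1}-1,\qquad D_i=2^{i+3}-5 .$$

Then $D_0=3$, and for i ≥ 1

$$D_i=D_{i-1}+2h_i+2,\qquad 2h_i-2>D_{i-1}. \tag{3}$$

The network $G_0$ has nodes $u_0,v_0,x_1,\dots,x_d,y_1,\dots,y_d$. It has arcs $(u_0,x_r)$ and $(y_r,v_0)$ of capacity d for every r. It also has all $d^2$ arcs $(x_r,y_{r'})$, of capacity 1. We call these the *unit arcs* and number them from 1 to $d^2$. All arcs of $G_0$ have cost 0, and they form *level* 0.

The network $G_i$ is obtained from $G_{i-1}$ by adding nodes $u_i,v_i$ and four arcs of capacity $q_{i-1}$, which form level i:

| Arc | Cost |
|---|---|
| $e_1=(u_i,u_{i-1})$ | $-h_i$ |
| $e_2=(u_{i-1},v_i)$ | $h_i$ |
| $e_3=(u_i,v_{i-1})$ | $h_i$ |
| $e_4=(v_{i-1},v_i)$ | $-h_i$ |

To $G_k$ we attach a path of L arcs leaving $v_k$, each of cost 0 and capacity $q_k$. Node $u_k$ supplies $q_k$ units, and the last node of the path demands them. Saturating level k and the path gives a feasible flow.

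These costs are convenient for the proof. To obtain those of the proposition, let $H_i=h_1+\dots+h_i$, with $H_0=0$. Give $u_i$ the price $-H_i$, $v_i$ the price $H_i$, the other path nodes the price $H_k$, and the nodes $x_r,y_r$ the price 0. Replace each $a_{ij}$ by $a_{ij}-p_i+p_j$. This does not affect which states are settled. The arcs $e_2,e_3$ of level i now cost $2H_i<2^{i+3}$, and all other arcs cost 0. The sum of all costs is less than $2^{k+5}$, and it bounds β(0). We return to the costs in the table.

### Settled States

Fix a settled state in which all gaps are nonnegative, and fix prices p as in (iii). Let $X_i$ be the total flow leaving $u_i$ on level i, as estimated by $u_i$. Let $Y_i$ be the total flow entering $v_i$ on level i, as estimated by $v_i$. The other nodes of $G_i$ have zero surplus, so

$$X_i-Y_i=\text{the sum of the gaps in }G_i\ \ge0. \tag{4}$$

Put $\Delta_i=p_{u_i}-p_{v_i}$. We say that $G_i$ is *full* if $X_i=q_i$, and *empty* if $Y_i=0$. It is

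- *driven forward* if it is full or $\Delta_i>D_i$;
- *driven backward* if it is empty or $-\Delta_i>D_i$.

The two notions are related by a symmetry. Reverse the arcs of level i, negate their costs, replace each of their estimates by the capacity minus that estimate, and exchange the names $u_i$ and $v_i$. This reproduces $G_i$, and preserves gaps, open directions and the surpluses of its inner nodes. It exchanges full with empty, and $\Delta_i$ with $-\Delta_i$. For i ≥ 1 it exchanges $e_1$ with $e_2$ and $e_3$ with $e_4$, and it *leaves $G_{i-1}$ unchanged*. It therefore suffices to prove the next two lemmas when $G_i$ is driven forward. In their proofs, an arc is called open if its forward direction is open.

For i ≥ 1 write $q=q_{i-1}$ and $h=h_i$. Let $f_1,f_2$ be the estimates of $e_1,e_2$ at $u_{i-1}$, and let $f_3,f_4$ be those of $e_3,e_4$ at $v_{i-1}$. Zero surplus at these two nodes gives

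$$f_1-f_2=X_{i-1},\qquad f_4-f_3=Y_{i-1}. \tag{5}$$

**Lemma 1:** (a) If $G_0$ is driven forward (backward), no unit arc to which (iii) applies has an open forward (backward) direction.

(b) If (iii) applies to all arcs of $G_i$, and $G_i$ is driven forward (backward), then $G_i$ is full (empty).

**Proof:** (a) Suppose that such a unit arc (x, y) is open. Zero surplus at x and y, together with nonnegative gaps, shows that $(y,v_0)$ is open and that the estimate of $(u_0,x)$ at x is less than d. The arcs of level 0 other than the unit arcs are never held in the schedule below, and we assume this throughout the section. Thus $(u_0,x)$ is open, $G_0$ is not full, and $\Delta_0\le3$. This is a contradiction.

(b) For i = 0, part (a) and zero surplus at the nodes $x_r$ give $X_0=d^2$. Let i ≥ 1. We may assume $\Delta_i>D_i$, and must show that neither $e_1$ nor $e_3$ is open.

If $e_1$ is open, then $f_2\le f_1<q$, so $e_2$ is open. This gives $\Delta_i\le(-h+1)+(h+1)=2$, a contradiction.

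Suppose that $e_3$ is open, so $f_3<q$. If $e_4$ is open, we again get $\Delta_i\le2$. Otherwise $f_4=q$, and (4) and (5) give $X_{i-1}\ge Y_{i-1}>0$. Hence $e_2$ is open. Adding the inequalities for $e_3$ and $e_2$, we obtain

$$\Delta_i\le2h+2-\Delta_{i-1}. \tag{6}$$

Since $G_{i-1}$ is not empty, induction gives $-\Delta_{i-1}\le D_{i-1}$. By (3), $\Delta_i\le D_i$, a contradiction. **Q.E.D.**

In the schedule below, each $G_i$ has a *mode*, forward or backward. An arc of level i is *fresh* if the mode of $G_i$ is forward and the estimate at its end node is 0, or if the mode is backward and the estimate at its start node is the capacity. A fresh arc has nonnegative gap. By (N1), it remains fresh while it is held and the mode is unchanged.

For i ≥ 1, the *gate* of level i is $e_3$ in forward mode and $e_4$ in backward mode. The symmetry above preserves these notions.

**Lemma 2:** Let i ≥ 1. Suppose that $G_i$ is driven in the sense of its mode, and that the three arcs of level i other than the gate are free.

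(a) If the gate is fresh, $G_{i-1}$ is driven forward.

(b) If the gate is free, $G_{i-1}$ is driven backward.

**Proof:** (a) We have $f_1=q$, for otherwise $G_i$ is not full, and $\Delta_i\le2$ as in Lemma 1. Also $f_3=0$. If $G_{i-1}$ is not full, (4) and (5) give $f_2>0$ and $f_4=Y_{i-1}<q$. By (iii),

$$p_{u_{i-1}}-p_{v_i}\ge h-1,\qquad p_{v_{i-1}}-p_{v_i}\le-h+1 .$$

Hence $\Delta_{i-1}\ge2h-2>D_{i-1}$.

(b) If $G_{i-1}$ is not empty, (4) and (5) show that $e_3$ and $e_2$ are open. Then $G_i$ is not full, so $\Delta_i>D_i$. Inequality (6) applies and gives $-\Delta_{i-1}>D_{i-1}$. **Q.E.D.**

### The Schedule

The stages are the pairs (ω, ν) with $0\le\omega<2^k$ and $1\le\nu\le d^2$, in lexicographic order. Write $\omega=\sum_{i=1}^k\omega_i2^{i-1}$ in binary. The mode of $G_k$ is always forward. The mode of $G_{i-1}$ is forward if $\omega_i=0$, and backward if $\omega_i=1$.

In stage (ω, ν) we hold

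- the gate of each level i with $\omega_i=0$, and
- the unit arcs numbered higher than ν.

Everything else runs fairly. By (N2) a settled state is reached, and the next stage begins at that moment. Nothing is held in the last stage, so the execution can be continued to a fair one.

We claim that in every stage the held arcs are fresh, and that unit arc ν is fresh when the stage begins. This is true in the first stage, since the starting flow is zero.

Suppose that the claim holds in a stage. Then all gaps are nonnegative in its settled state. Node $u_k$ has zero surplus, so $G_k$ is full. Applying Lemma 2 for i = k, …, 1, we find that *every $G_i$ is driven in the sense of its mode*.

If $\nu<d^2$, the next stage only releases a unit arc, and the claim persists. Otherwise, if there is a next stage, let j be the least index with $\omega_j=0$. No arc of $G_{j-1}$ is held. By Lemma 1(b) and (4), for each i < j all arcs of level i are at capacity if the mode of $G_i$ is forward, and at zero if it is backward. Passing to ω + 1 reverses the modes of $G_0,\dots,G_{j-1}$ and no others, so all these arcs become fresh. They include every newly held arc and unit arc 1. This proves the claim.

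In stage (ω, ν), unit arc ν starts fresh and is free. By Lemma 1(a), both its estimates end at the opposite bound. Each of the $2^kd^2$ stages therefore contains a flow change.

Now let the method be strongly nonwaiting, and end each stage in a state where (iii) applies to all arcs. By Lemma 1, a held gate of level i has gap $q_{i-1}$, and a held unit arc has gap 1. From (4),

$$Y_k=q_k-\sum_{i:\ \omega_i=0}q_{i-1}-(d^2-\nu)=\omega d^2+\nu .$$

By (i) and (ii), this is the flow on each of the L arcs of the path. It increases by one in every stage, which gives $2^kd^2L$ flow changes. **Q.E.D.**

## 5. Proof of Proposition 2

Simultaneous events at different nodes do not affect one another, so we may assume that events occur at distinct positive times. We write β for $\beta(p^0)$. The first lemma adapts Lemma 2 of [3] to unequal estimates.

**Lemma 3:** In the chaotic algorithm, the price of each node takes at most K values.

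**Proof:** Let $f^*$ attain the minimum that defines β. Call the forward direction of (i, j) *lagging* if $f_{ij}(i)<f^*_{ij}$, and the backward direction lagging if $f_{ij}(j)>f^*_{ij}$. A lagging direction is open, and its reverse is open for $f^*$.

Let $g_v>0$, and let S be the set of nodes reachable from v along lagging directions. Consider the total surplus of S. An arc inside S contributes at most zero, by (F3). An arc with one node in S contributes no more than it does under $f^*$. The total is therefore nonpositive, and some $w\in S$ has $g_w<0$. By (F4), $p_w=p_w^0$.

Take a simple lagging path from v to w, of total cost a. From (F1), (F2) and the definition of β,

$$p_v-p_w-a\le(N-1)\varepsilon,\qquad p_w^0-p_v^0+a\le\beta .$$

Thus $p_v-p_v^0\le\beta+(N-1)\varepsilon$. A node has positive surplus just after each of its price rises, and prices are multiples of ε. The result follows. **Q.E.D.**

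**Lemma 4:** Fix a direction e from i to j, and a value π. The pushes along e made while $p_i=\pi$ send in total at most the width of the arc's range. At most one of them exhausts the room of e.

**Proof:** The room of e can increase only through an acceptance at i along the reverse direction. By (1), the computed tension of e is then nonpositive. By (F1), it remains so while $p_i=\pi$. Hence the room does not increase between the first and the last of the pushes in question. **Q.E.D.**

**Proof of (a).** The total amount pushed is at most 2KΓ. Each push sends at least one unit. Each acceptance reduces a gap by at least one, and gaps are nonnegative and grow only through pushes. At most 2A nodes have incident arcs, so there are at most $2AK\le2\Gamma K$ price rises. This proves (a).

**Proof of (b).** Costs and tensions now refer to the shifted problem. The shift increases β by at most Nη, so Lemmas 3 and 4 apply with 2K in place of K.

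Let $\rho_i(\tau)$ be the time of the last price rise of i up to time τ, or 0 if there has been none. Call a push from i to j *accurate* if $p_j(i)=p_j$ when it is made.

**Lemma 5:** If an accurate push from i to j is made at time τ, then $\rho_i(\tau)>\rho_j(\tau)$.

**Proof:** Let e be the direction and π the price of i. At time τ we have $p_j=\pi-a_e-\eta$. Put $\sigma=\rho_j(\tau)$, and suppose that $\rho_i(\tau)\le\sigma$. Then $p_i=\pi$ throughout [σ, τ].

The direction e was not open at time σ. If σ = 0, this is because its tension was η > 0 at an exact start. If σ > 0, the stored price $p_j(i)$ was below the new price of j, so the computed tension exceeded η and (F2) applies.

To open e, node i must accept a message from j with price at least $\pi-a_e$. Node j has had no such price up to time τ. Hence e is not open at time τ, a contradiction. **Q.E.D.**

**Lemma 6:** With O(AK) exceptions, the acceptances can be assigned to distinct earlier pushes in such a way that an acceptance at j along e is assigned to an accurate push along e, and $p_j$ is constant from the push to the acceptance.

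**Proof:** Fix a direction e from i to j, and a price π. Let $\tau_1<\dots<\tau_r$ be the times of the acceptances along e of messages with price π. Measure both estimates of the arc in the sense of e, so that pushes and acceptances along e increase them. Since tensions are odd multiples of η, condition (1) at time $\tau_r$ gives

$$p_j\le\pi-a_e-\eta\quad\text{at all times up to }\tau_r. \tag{7}$$

During $[\tau_1,\tau_r]$ we have $p_i(j)\ge\pi$, so by (7) node j does not push along the reverse of e. The accepted values therefore satisfy $\varphi_1<\dots<\varphi_r$.

Also by (7), node i accepts nothing on this arc up to time $\tau_r$ while its price is π. During that period its estimate changes only by pushes along e, and it takes all the values $\varphi_1,\dots,\varphi_r$. Hence, for each l ≥ 2, a different push at price π produced $\varphi_l$, before time $\tau_l$. We assign acceptance l to that push.

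At the push, $p_j(i)=\pi-a_e-\eta$. By (F1) and (7), $p_j$ has this same value from then until $\tau_r$. The only exception is the first acceptance for each pair (e, π), and there are O(AK) such pairs. **Q.E.D.**

Call a push *saturating* if it exhausts the room of its direction. By Lemma 4 there are O(AK) saturating pushes.

A nonsaturating push at j leaves $g_j=0$. Unless it is the first such push at j, there has been an acceptance at j since the previous one. Take the last such acceptance. If it is not an exception, and $p_j$ does not rise between it and the push, we call the push assigned to it the *parent* of the given push.

The periods between consecutive nonsaturating pushes at a node are disjoint. Distinct pushes therefore have distinct parents. Furthermore, each push without a parent is saturating, or is the first nonsaturating push at its node, or can be charged to its own exception or price rise. The pushes thus fall into O(AK) chains, in which each push is the parent of the next.

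Suppose that a chain has pushes at nodes $i_1,i_2,\dots$ at times $\tau_1<\tau_2<\cdots$. By Lemmas 5 and 6,

$$\rho_{i_l}(\tau_l)>\rho_{i_{l+1}}(\tau_l)=\rho_{i_{l+1}}(\tau_{l+1}).$$

For a fixed node, ρ does not decrease with time. No node can therefore occur twice, and the chain has at most N pushes.

There are consequently O(NAK) pushes. By Lemma 6 the same bound holds for acceptances, and there are O(AK) price rises. This proves (b).

**Proof of (c).** Property (N1) holds because only an acceptance increases a surplus.

For (N2), note that (a) and (b) did not use fairness, so the operations eventually stop. No node then has positive surplus, since it would iterate. Together with (F4), this gives (ii). At the final prices, one direction of each free arc satisfies (1). If the gap were positive, a sufficiently late message in that direction would be accepted. Together with (F3), this gives (i). Finally, (F1) and (F2) give (iii) for all arcs. **Q.E.D.**

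## 6. Proof of Proposition 3

The upper bounds follow from Proposition 2, since K = O(N) in each subproblem. For the lower bounds we construct networks that return to the same configuration after every two subproblems. Messages are delivered immediately unless we say otherwise.

### Costs That Repeat Under Scaling

Let ℓ be the largest integer with $2^\ell-2\le N$. Let M be the largest multiple of ℓ for which the integer

$$\alpha=(2^M-1)/(2^\ell-1)$$

is at most C. Then M ≥ ℓ and $2^{M+\ell}>C$, so $M=\Omega(\log(NC))$.

Our networks have costs 0 and ±α, and $s_i=0$ at every node. We add isolated nodes to make exactly $2^\ell-2$ nodes. There are then M subproblems, and in subproblem m the cost α becomes $2^m-1$, or $2^m-\tfrac12$ after the shift.

We measure tensions in units of the tolerance, relative to the costs in use. For either algorithm, an arc of cost α that ends a subproblem with tension t starts the next with tension

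$$2t-1. \tag{8}$$

For cost −α the rule is 2t + 1. For cost 0 in the unshifted algorithm it is 2t.

### Layered Networks

A *link* from i to j of weight w consists of an arc (i, j) of cost α and an arc (j, i) of cost −α, both with range [0, w]. Its tension is that of (i, j), and the other arc has the opposite tension.

A *layered network* has layers $V_0,\dots,V_n$, with links from each layer to the next. At each node of $V_1,\dots,V_{n-1}$, the incoming and outgoing weights have equal sums.

Suppose that a subproblem starts with all link tensions equal to −θ, where θ is 1 or 3. This is the case in the first subproblem when the prices are zero. Every link then has $f_{ij}=0$ and $f_{ji}=w$. The nodes of $V_0$ have positive surplus, those of $V_n$ have negative surplus, and the others have zero surplus.

Let $t_j$ be the common tension of the links from $V_{j-1}$ to $V_j$. We solve the subproblem by repeating the following *trip*.

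**Step 1:** The nodes of $V_0$ raise their prices so that $t_1=1$. The *length* of the trip is the largest l with $t_1=\dots=t_l=1$.

**Step 2:** The layers $V_0,\dots,V_{l-1}$ in turn pass on their surplus, reducing $f_{ji}$ from w to 0 on each outgoing link. At each node of $V_0$, these pushes complete the iteration begun in Step 1. If l = n, the subproblem terminates.

**Step 3:** The layers $V_l,\dots,V_1$ in turn raise their prices by two units and return their surplus, restoring $f_{ji}=w$ on each incoming link.

Step 3 consists of valid up iterations. When a node's turn comes, its open directions toward the preceding layer have tension −1, and those toward the next layer have tension at most −1. Its price therefore rises by exactly two units, after which it may push toward the preceding layer.

A trip of length l < n leaves $t_1=-1$ and $t_2=\dots=t_l=1$, and increases $t_{l+1}$ by 2. Hence every length 1, …, n occurs. The subproblem ends with all link tensions equal to 1, and the prices in $V_n$ are unchanged.

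By (8), the next subproblem starts with all link tensions equal to 1. Reversing the order of the layers, and exchanging the two arcs of each link, gives the situation just treated with θ = 1. Trips in the opposite sense end this subproblem with all link tensions equal to −1, and no node of $V_0$ iterates. The subproblem after that starts with tensions −3.

Thus every odd-numbered subproblem starts as supposed above.

### The Lower Bound in (b)

Let $V_1$ and $V_2$ have d nodes each, and let all other layers be single nodes. Join consecutive layers by all possible links. The weights are d from $V_0$ to $V_1$, 1 from $V_1$ to $V_2$, d from $V_2$ to $V_3$, and $d^2$ thereafter.

Consider Step 2 of a trip of length l ≥ 3 in an odd subproblem. Deliver the $d^2$ messages from $V_1$ to $V_2$ one at a time, and let each unit travel to $V_l$ before the next message is delivered. Each unit causes l − 2 complete up iterations, and the state at the end of the step is the same as before.

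Each odd subproblem thus has $\Omega(n^2d^2)$ iterations. Taking $n=\Theta(N)$ and $d=\Theta(\sqrt A)$, with sufficiently small constants, proves (b).

### The Lower Bound in (a)

Let n be a positive multiple of 3, and let U ≥ 1. Take $V_0=\{y,r_0\}$, and let the other layers be single nodes. The link from y has weight 1, the link from $r_0$ has weight U + 1, and the remaining links have weight U + 2.

Attach to $r_0$ a *ring* of arcs $(r_j,r_{j+1})$, j = 0, …, n − 1, where $r_n=r_0$. They have cost 0. The range of $(r_0,r_1)$ is [0, U], and that of the others is [−1, U]. Attach also a *side arc* $(r_0,z)$, with cost −α and range [0, U].

Initially the ring flows are U, and all prices are 0 except $p_z=2$. The ring arcs are then balanced, and the side arc has tension −1 and flow 0. These properties are preserved by the passage from one subproblem to the next. They are also preserved by the even subproblems, in which $r_0$ does not iterate.

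In an odd subproblem, we first leave $r_0$ idle and make the trips with the single unit of surplus at y. The price changes are as before, since no direction from $V_1$ to $r_0$ is open. Afterwards every link except that of $r_0$ has tension 1, and the price in $V_1$ has risen by (θ + 1)(n − 1). The price of $r_0$ must therefore rise by (θ + 1)n before its link has tension 1.

Let R(π) denote the following state:

- all ring prices are π and all ring flows are U;
- the side arc has tension −1 and flow 0;
- $r_0$ has surplus U + 1;
- all information is current.

As long as the link of $r_0$ has tension at most −2, we can pass from R(π) to R(π + 3) by the following *round*.

1. Nodes $r_0,r_{n-1},\dots,r_2$ in turn rise to π + 1 and push U + 1 units backward along the ring. Both neighbors of $r_1$ now have price π + 1, so $r_1$ rises to π + 2. It pushes U units back to $r_0$ and one unit forward to $r_2$.

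2. The side arc now has tension 0. Node $r_0$ rises to π + 2 and pushes its U units to z. We delay its messages to $r_{n-1}$. Nodes $r_2,\dots,r_{n-1}$ in turn rise to π + 2 and push the single unit forward, the last of them using the stored price π + 1 for $r_0$. Node $r_0$ accepts the unit, since (1) holds with equality. We deliver the delayed messages. All ring prices are now π + 2, and all ring flows are 0.

3. We delay the messages from $r_{j+1}$ to $r_j$, for every j. Nodes $r_0,\dots,r_{n-1}$ in turn rise to π + 3 and push the unit forward. Each still stores the price π + 2 for its successor, so the unit can continue without further price rises. After U circuits in all, the ring flows are U and the unit is at $r_0$. We deliver the delayed messages.

4. The side arc is saturated and has tension 2. Node z raises its price by 3 and returns its U units.

The delayed messages in parts 2 and 3 concern backward directions and fail the strict inequality in (1), so they change no flow estimate. The round therefore ends in R(π + 3). Its third part contains nU complete up iterations.

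After $(\theta+1)n/3\ge2n/3$ rounds, the link of $r_0$ has tension 1. Its U + 1 units then go to $V_n$ without price rises. The subproblem ends with all link tensions equal to 1, with the ring balanced at flow U, and with the side arc at tension −1 and flow 0. The construction can therefore be repeated in every odd subproblem.

The total is at least $Mn^2U/3$ up iterations. The network has O(n) nodes and arcs, and its ranges have total width O(nU). Taking $n=\Theta(N)$ with a sufficiently small constant, and $U=\lfloor\Gamma/N\rfloor$, proves (a). **Q.E.D.**

## References

[1] Awerbuch, B., "Complexity of Network Synchronization", *Journal of the ACM*, Vol. 32, 1985, pp. 804-823.

[2] Bertsekas, D. P., "Distributed Relaxation Methods for Linear Network Flow Problems", *Proc. 25th IEEE Conference on Decision and Control*, 1986, pp. 2101-2106.

[3] Bertsekas, D. P., and Eckstein, J., "Distributed Asynchronous Relaxation Methods for Linear Network Flow Problems", Report LIDS-P-1606, M.I.T., 1986, revised 1987; *Proc. IFAC '87*.

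[4] Bertsekas, D. P., and Eckstein, J., "Dual Coordinate Step Methods for Linear Network Flow Problems", *Math. Programming*, Vol. 42, 1988, pp. 203-243.

[5] Bertsekas, D. P., and Tsitsiklis, J. N., *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[6] Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H., and Rösner, C., "Smoothed Analysis of the Successive Shortest Path Algorithm", *SIAM J. on Computing*, Vol. 44, 2015, pp. 1798-1819.

[7] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S., "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time", arXiv:2203.00671, 2022.

[8] Cheriyan, J., and Maheshwari, S. N., "Analysis of Preflow Push Algorithms for Maximum Network Flow", *SIAM J. on Computing*, Vol. 18, 1989, pp. 1057-1086.

[9] Disser, Y., and Skutella, M., "The Simplex Algorithm Is NP-Mighty", *Proc. 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

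[10] Gabow, H. N., and Tarjan, R. E., "Faster Scaling Algorithms for Network Problems", *SIAM J. on Computing*, Vol. 18, 1989, pp. 1013-1036.

[11] Goldberg, A. V., and Tarjan, R. E., "A New Approach to the Maximum-Flow Problem", *Journal of the ACM*, Vol. 35, 1988, pp. 921-940.

[12] Goldberg, A. V., and Tarjan, R. E., "Finding Minimum-Cost Circulations by Successive Approximation", *Mathematics of Operations Research*, Vol. 15, 1990, pp. 430-466.

[13] Haeupler, B., Jiang, Y., and Saranurak, T., "Combinatorial Minimum Cost Flow in Almost-Linear Time on Dense Graphs", arXiv:2610.32556, 2026.

[14] Hong, B., "A Lock-Free Multi-Threaded Algorithm for the Maximum Flow Problem", *Proc. IEEE International Symposium on Parallel and Distributed Processing*, 2008.

[15] Łupińska, A., "Parallel Implementation of Flow and Matching Algorithms", arXiv:1110.6231, 2011.

[16] Zadeh, N., "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms", *Math. Programming*, Vol. 5, 1973, pp. 255-266.
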